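\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SH}{\mathcal{S}^{\mathrm{H}}}
\newcommand{\SHJ}{\mathcal{S}^{\mathrm{HJ}}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\eps}{\varepsilon}

\title[Order Barriers for Operator Splitting]{Operator Splitting, Nonconvex Hamiltonians, and Order Barriers for Viscous Hamilton--Jacobi Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

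\begin{abstract}
We prove lower bounds for methods that split $u_t+H(Du)=\eps\Delta u$ into heat steps and first-order steps, when $H$ need not be convex. For each $s>0$, in dimension at least two, we construct one Hamiltonian of H\"older regularity $s$ and one Lipschitz, semiconcave datum on which no splitting with $1/h$ stages has order above $s/2$ uniformly in $\eps\in(0,1]$. The steps may have arbitrary nonnegative lengths, and the final values may be extrapolated with weights obeying a prescribed bound. For $s\le2$, $x$-independent Hamiltonians and Lipschitz data, the Lie scheme attains this order. Hence the optimal uniform order for Lipschitz Hamiltonians is $1/2$. For $C^{1,1}$ Hamiltonians, the exponent in the bound $\mathcal{O}((\eps h)^{1/3})$, which Bensoussan, Nguyen, Tran and Tu obtained for uniformly convex $H$ and semiconcave data, is optimal once convexity is dropped. For $0<s<1$ we find the worst-case error in both parameters: it is of order $\min\{\sqrt\eps,(h/\sqrt\eps)^{s/(2-s)}\}$. The same law holds for Lipschitz Hamiltonians, up to an additive term $\mathcal{O}(h\log(2/h))$.
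\end{abstract}

\maketitle

\section{Introduction}

Fix a viscosity $\eps\in(0,1]$, a continuous Hamiltonian $H:\R^d\to\R$, and a datum $u_0\in W^{1,\infty}(\R^d)$. We study the approximation of the viscosity solution $u$ of
\begin{equation}\label{eq:main}
\begin{cases}
u_t+H(Du)=\eps\Delta u &\text{in }\R^d\times(0,1),\\
u(x,0)=u_0(x) &\text{on }\R^d .
\end{cases}
\end{equation}
Convex Hamiltonians come from stochastic optimal control. Nonconvex ones come from differential games \cite{ES}, where $H$ is a minimum of maxima of affine functions and is in general only Lipschitz.

Operator splitting solves \eqref{eq:main} by alternating between the heat equation and the first-order equation. Its convergence follows from the theory of monotone schemes \cite{BS}. Rates for related approximations of convex problems are given in \cite{HLZ,BJKL}, and for the splitting of a source term in \cite{JKR}. Recently, Bensoussan, Nguyen, Tran and Tu \cite[Theorem 1.1]{BNTT} considered $C^2$ Hamiltonians $H(x,p)$ that are uniformly convex in $p$ and satisfy suitable growth conditions. For the splitting approximation $v$ with step $h$, they proved
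\begin{equation}\label{eq:BNTT}
-C\eps h\le u-v\le
\begin{cases}
C(\eps h)^{1/5}&\text{for Lipschitz }u_0,\\
C(\eps h)^{1/3}&\text{for Lipschitz and semiconcave }u_0,
\end{cases}
\end{equation}
and they raised the question of optimal error estimates. These bounds do not deteriorate as $\eps\to0$, which is the regime where an exact first-order step is most useful.

For smooth problems one can do much better than first order. Strang splitting has order two for smooth solutions of equations with Burgers nonlinearity \cite{HLR}. A single product with nonnegative steps cannot in general exceed order two \cite{Sheng}, but for smooth linear parabolic equations extrapolation gives any order \cite{GK05}. It is therefore natural to ask how much of \eqref{eq:BNTT} survives without convexity, and whether a better arrangement of the steps can recover what is lost.

We answer both questions for Hamiltonians $H(p)$ with at most two derivatives. The best order uniform in $\eps$ is half the regularity of $H$, and neither the choice of step lengths nor extrapolation with bounded weights improves it. The closest earlier idea is due to Karlsen and Risebro \cite{KR}; see also \cite{HKLR}. They observed that, across a shock, the hyperbolic step of a convection--diffusion splitting sees only an envelope of the flux, so that fronts acquire a width of order $\sqrt{\eps h}$. For $\eps\le h$ this is at most of order $h$. Our examples create many small fronts whose errors add up to a much larger quantity. We know of no earlier lower bound of the kind given in Theorem \ref{thm:lower}.

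\subsection{The Splitting Methods}
We write $P_t=e^{t\Delta}$ for the heat semigroup and, following \cite{BNTT}, $\SH_t=P_{\eps t}$. The function $\SHJ_tf$ is the viscosity solution at time $t$ of $w_t+H(Dw)=0$ with $w(\cdot,0)=f$. Throughout, $n\in\N$ and $h=1/n$. The \emph{Lie scheme}, which is the scheme of \cite{BNTT}, approximates $u(\cdot,1)$ by
\begin{equation}\label{eq:lie}
v_n=\big(\SH_h\circ\SHJ_h\big)^nu_0 .
\end{equation}
An \emph{$n$-stage product} is any operator
\begin{equation}\label{eq:product}
\mathcal{T}=\SH_{\beta_n}\circ\SHJ_{\alpha_n}\circ\cdots\circ\SH_{\beta_1}\circ\SHJ_{\alpha_1}\circ\SH_{\beta_0},
\qquad \alpha_i,\beta_i\ge0,\quad \sum_i\alpha_i=\sum_i\beta_i=1 .
\end{equation}
Given $\Lambda\ge1$, an \emph{$(n,\Lambda)$-approximation} is a finite sum
\begin{equation}\label{eq:method}
v=\sum_k c_k\,\mathcal{T}_ku_0,\qquad \sum_kc_k=1,\quad \sum_k|c_k|\le\Lambda,
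\end{equation}
in which each $\mathcal{T}_k$ is an $n$-stage product. This class contains the Lie and Strang schemes on arbitrary meshes, as well as Richardson extrapolation of their final values. The step lengths and the weights may depend on $H$, $u_0$ and $\eps$.

\subsection{Assumptions And Main Results}
For $s>0$, write $s=k+\gamma$ with $k\ge0$ an integer and $\gamma\in(0,1]$. We use the following assumptions.
\begin{itemize}
\item[$(\mathbf{C}_s)$] $H\in C^{k,\gamma}(\R^d)$ and $\|H\|_s:=\sum_{j=0}^k\|D^jH\|_\infty+[D^kH]_\gamma\le1$.
\item[$(\mathbf{D})$] $u_0\in W^{1,\infty}(\R^d)$ and $\Lip(u_0)\le2$.
\end{itemize}
Thus $s=1$ corresponds to Lipschitz Hamiltonians, and $s=2$ to $C^{1,1}$ Hamiltonians. Under $(\mathbf{D})$ only the values of $H$ on $\{|p|\le2\}$ matter, so all the Hamiltonians below can be made coercive without changing $u$ or $v$. For $0<s<2$ we set
\begin{equation}\label{eq:rate}
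\mathcal{R}_s(\eps,h)=\min\Big\{\sqrt\eps,\ \Big(\frac{h}{\sqrt\eps}\Big)^{\frac{s}{2-s}}\Big\}.
\end{equation}
As a function of $\eps$, this is largest at $\eps=h^s$, where it equals $h^{s/2}$.

Our first main result is the lower bound.

\begin{thm}\label{thm:lower}
Let $s>0$ and $\Lambda\ge1$. There is $c=c(d,s,\Lambda)\in(0,1)$ with the following properties.
\begin{itemize}
\item[$(\mathrm{i})$] If $d\ge2$, there exist $H$ satisfying $(\mathbf{C}_s)$ and a semiconcave $u_0$ satisfying $(\mathbf{D})$ such that, for all $\eps\in(0,1]$, all $n\in\N$ and every $(n,\Lambda)$-approximation $v$,
\begin{equation}\label{eq:lower}
\sup_{x\in\R^d}\big(u(x,1)-v(x)\big)\ge
\begin{cases}
c\,\mathcal{R}_s(\eps,h)&\text{if }0<s<2,\\
c\sqrt\eps&\text{if }s\ge2\text{ and }\eps\le ch^s .
\end{cases}
\end{equation}
\item[$(\mathrm{ii})$] If $d=1$, then \eqref{eq:lower} holds for a fixed semiconcave $u_0$ satisfying $(\mathbf{D})$ and a smooth $H$ satisfying $(\mathbf{C}_s)$. Here $H$ depends on $\eps$ and $n$, but not on $v$.
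\end{itemize}
\end{thm}

Our second main result gives the corresponding upper bounds.

\begin{thm}\label{thm:upper}
Assume $(\mathbf{C}_s)$ with $0<s\le2$, and $(\mathbf{D})$. There is $C=C(d,s)$ such that the Lie scheme \eqref{eq:lie} satisfies the following for all $\eps\in(0,1]$ and $n\in\N$.
\begin{itemize}
\item[$(\mathrm{i})$] $\|u(\cdot,1)-v_n\|_\infty\le C\min\{\sqrt\eps,\,h^{s/2}\}$.
\item[$(\mathrm{ii})$] If $s=1$, then $\|u(\cdot,1)-v_n\|_\infty\le C\big(h/\sqrt\eps+h\log(2/h)\big)$.
\item[$(\mathrm{iii})$] If $0<s<1$, then $\|u(\cdot,1)-v_n\|_\infty\le C\,\mathcal{R}_s(\eps,h)$.
\end{itemize}
\end{thm}

To combine the two theorems, fix $\Lambda\ge1$ and define the worst-case error of the best approximation,
\[
E_s(\eps,n)=\sup_{H,u_0}\ \inf_v\ \|u(\cdot,1)-v\|_\infty .
\]
The supremum is over $(\mathbf{C}_s)$ and $(\mathbf{D})$, and the infimum is over all $(n,\Lambda)$-approximations.

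\begin{cor}\label{cor:sharp}
Let $d\ge1$ and $0<s\le2$. With constants depending only on $d$, $s$ and $\Lambda$, the following hold.
\begin{itemize}
\item[$(\mathrm{i})$] $\sup_{0<\eps\le1}E_s(\eps,n)\asymp h^{s/2}$.
\item[$(\mathrm{ii})$] $E_s(\eps,n)\asymp\mathcal{R}_s(\eps,h)$ if $s<1$, and also if $s=1$ and $\eps\le(\log(2/h))^{-2}$.
\item[$(\mathrm{iii})$] The bound $\|u(\cdot,1)-v_n\|_\infty\le C(\eps h)^\vartheta$ holds uniformly over $(\mathbf{C}_s)$, $(\mathbf{D})$, $\eps\in(0,1]$ and $n\in\N$ if and only if $\vartheta\le s/(2s+2)$.
\end{itemize}
\end{cor}

\begin{rmk}\label{rmk:compare}
The critical exponent in (iii) is $1/4$ for Lipschitz Hamiltonians and $1/3$ for $C^{1,1}$ Hamiltonians. Given $\vartheta>1/3$, choose $s>2$ with $s/(2s+2)<\vartheta$, and apply Theorem \ref{thm:lower}(i) with $\eps=ch^s$. After adding $((|p|^2-9)^+)^3$, we obtain a $C^2$ Hamiltonian that satisfies every hypothesis of \cite[Theorem 1.1]{BNTT} except convexity, and a semiconcave datum, for which $u-v\le C(\eps h)^\vartheta$ fails for every $C$. So the exponent $1/3$ in \eqref{eq:BNTT} cannot be raised without using convexity. We do not claim that it is optimal for convex $H$; see Remark \ref{rmk:convex}.
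\end{rmk}

\subsection{Approach}
For the lower bound, we take $H(p)=a\sin^2(\pi p/\delta)$ with a cutoff, and a datum with a convex corner. The heat flow rounds the corner over a length $\sqrt\eps$. A convex polygon with slopes in $\delta\Z$ is a stationary subsolution of the first-order equation, and the rounded corner lies within $\mathcal{O}(\delta^2\sqrt\eps)$ of such a polygon. A first-order step therefore moves it by $\mathcal{O}(\delta^2\sqrt\eps)$, \emph{whatever the length of the step}. The viscous solution, in contrast, has square integrable second derivatives. Its gradient cannot concentrate on $\delta\Z$, and the Hamiltonian lowers it by an amount of order $a$, provided $a\lesssim\sqrt\eps$. The error is thus at least $ca-Cn\delta^2\sqrt\eps$, and we take $a\asymp\delta^s$.

For the upper bounds, we deform $v_{2n}$ into $v_n$ by transferring time between neighbouring first-order steps. The derivative along this deformation is an alternating sum of the numbers $\E H(Y_i)$, where $Y_i$ is the gradient along the adjoint Markov chain. Since $(Y_i)$ is a bounded martingale, the rate $h^{s/2}$ follows. For Lipschitz $H$, this argument bounds the variation of $\E H(Y_i)$ by $\mathcal{O}(\sqrt n)$, the order of the maximal variation of a bounded martingale \cite{MZ}. The main work is to replace this by $\mathcal{O}(\eps^{-1/2}+\log(2n))$. We use parabolic regularity on time blocks of length about $\eps$, and we sum over the blocks with a Harnack inequality and the orthogonality of martingale increments.

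Several of these tools have earlier sources. The view of splitting as a change of time goes back to \cite{GK03}; see also \cite{FO}. The adjoint chain is a form of Evans's nonlinear adjoint method \cite{Evans}, and we regularize the first-order step by a small viscosity as in \cite{BNTT}. The Harnack inequality is proved by the change of measure of \cite{ATW}. For first-order equations driven by a rough signal, the exchange of two derivatives of $H$ for one order of regularity in time appears in \cite{LSS}. There the signal changes direction and there is no diffusion.

\subsection{Notations}
The ball with center $z$ and radius $r$ is $B_r(z)$, the $\gamma$-H\"older seminorm is $[\,\cdot\,]_\gamma$, and $\Lip(f)$ is the Lipschitz constant of $f$. We call $f$ semiconcave if $f-C|x|^2$ is concave for some $C$, and semiconvex if $-f$ is semiconcave. The space $C_b^\infty$ consists of smooth functions that are bounded together with all their derivatives. The kernel of $P_t$ is $\Phi(x,t)=(4\pi t)^{-d/2}e^{-|x|^2/4t}$. A Markov kernel $\Pi$ acts on functions by $\Pi f(z)=\int f(y)\,\Pi(z,dy)$. We write $A\asymp B$ if $cB\le A\le CB$.

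\subsection{Organization of the paper}
Section \ref{sec:lower} constructs the examples and proves Theorem \ref{thm:lower}. Section \ref{sec:upper} contains the martingale estimates and the proofs of Theorem \ref{thm:upper} and Corollary \ref{cor:sharp}. Section \ref{sec:conclusion} lists what remains open.

\section{Lower Bounds for Splitting Methods}\label{sec:lower}

\subsection{Basic properties of the solution operators}
Let $\mathcal{S}_t$ be the solution operator of \eqref{eq:main}. The following facts are standard; see \cite{CIL,Tran} for (i)--(iii) and \cite{BS} for (iv).

\begin{prop}\label{prop:basic}
Let $H$ and $\widetilde H$ be bounded and uniformly continuous, and let $f,g$ be Lipschitz.
\begin{itemize}
\item[$(\mathrm{i})$] Lipschitz viscosity subsolutions and supersolutions obey the comparison principle. The operators $\SH_t$, $\SHJ_t$ and $\mathcal{S}_t$ preserve order and commute with translations and with the addition of constants. In particular, they increase neither uniform distances nor Lipschitz constants.
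\item[$(\mathrm{ii})$] Replacing $H$ by $\widetilde H$ changes $\SHJ_tf$ and $\mathcal{S}_tf$ by at most $t\|H-\widetilde H\|_\infty$.
\item[$(\mathrm{iii})$] If $\Lip(H)\le M$, then $|\SHJ_tf-\SHJ_tg|(x)\le\sup_{|y-x|\le Mt}|f-g|(y)$.
\item[$(\mathrm{iv})$] If $u_0\in W^{1,\infty}(\R^d)$, then $v_n\to\mathcal{S}_1u_0$ locally uniformly as $n\to\infty$.
\end{itemize}
\end{prop}

By translating $H$, we see that (iv) remains true when an affine function is added to $u_0$. We also use the interior $L^2$ estimates for the heat equation; see \cite{LSU}.

\begin{lem}\label{lem:interior}
Let $U=B_r(z)\times(t_0,t_2)$ and $U'=B_{r'}(z)\times(t_1,t_2)$, where $r'<r$ and $t_0<t_1<t_2$. Let $w,f,\mathbf{J}\in L^2(U)$. Then, with the equations understood in distributions and $C$ independent of $z$,
\begin{align*}
w_t-\Delta w=f\quad&\Longrightarrow\quad \|w_t\|_{L^2(U')}+\|D^2w\|_{L^2(U')}\le C\big(\|w\|_{L^2(U)}+\|f\|_{L^2(U)}\big),\\
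w_t-\Delta w=\operatorname{div}\mathbf{J}\quad&\Longrightarrow\quad \|Dw\|_{L^2(U')}\le C\big(\|w\|_{L^2(U)}+\|\mathbf{J}\|_{L^2(U)}\big).
\end{align*}
\end{lem}

\subsection{Estimates for the split evolution}\label{sub:split}
Fix $\zeta\in C_c^\infty((-\frac12,\frac12))$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-\frac14,\frac14]$. For $\delta\in\{2^{-j}:j\ge1\}$, put
\begin{equation}\label{eq:G}
G_\delta(p)=\zeta(p)\sin^2(\pi p/\delta).
\end{equation}
Then $0\le G_\delta\le1$, and
\begin{equation}\label{eq:Gprop}
G_\delta=0\ \text{ on }\ \delta\Z\cup\{|p|\ge\tfrac12\},\qquad
\int_\R\sqrt{G_\delta}\,dp\ge\frac1\pi,\qquad \|G_\delta^{(l)}\|_\infty\le C_l\,\delta^{-l}.
\end{equation}
In this subsection and the next, $d=1$, $\eps=1$, and $H=aG_\delta$ with $0<a\le\frac15$.

Let $R\ge20$. As $\ell\to\infty$, the integral $\int_{|y|\ge\ell}(\Phi+|\Phi_y|)(y,\sigma)\,dy$ tends to zero uniformly in $\sigma\in(0,1]$. We can therefore fix $R_0=R_0(R)>2R$ such that
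\[
|(P_\sigma w)'|+|(P_\sigma w)''|\le\tfrac1{20}\qquad\text{on }[-2R,2R],\quad 0<\sigma\le1,
\]
for every $2$-Lipschitz $w$ that vanishes on $[-R_0,R_0]$. We assume that
\begin{equation}\label{eq:corner}
\Lip(u_0)\le1,\qquad u_0(x)=|x|\quad\text{for }|x|\le R_0 .
\end{equation}
The first two derivatives of $P_\sigma|\cdot|$ are $\operatorname{erf}(x/(2\sqrt\sigma))$ and $(\pi\sigma)^{-1/2}e^{-x^2/4\sigma}$. Since $\operatorname{erf}(1)>\frac45$ and $(e\sqrt\pi)^{-1}>\frac15$, the choice $w=u_0-|\cdot|$ gives, for $0<\sigma\le1$,
\begin{equation}\label{eq:shape}
(P_\sigma u_0)''\ge\tfrac3{20}\ \text{ if }|x|\le2\sqrt\sigma,\qquad
\operatorname{sgn}(x)\,(P_\sigma u_0)'\ge\tfrac34\ \text{ if }2\sqrt\sigma\le|x|\le2R .
\end{equation}

The weight $\omega(x)=\sqrt{1+x^2}$ will absorb the influence of the region far from the corner. It satisfies $|\omega'|\le1$ and $0\le\omega''\le1$. By Jensen's inequality, $\omega\le P_\sigma\omega\le\sqrt{3+x^2}$ for $0\le\sigma\le1$.

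\begin{lem}[One first-order step]\label{lem:step}
Assume \eqref{eq:corner}. For $\sigma,t\in[0,1]$ and $\theta\in[0,1/R]$,
\begin{equation}\label{eq:step}
\SHJ_tP_\sigma(u_0-\theta\omega)\ge P_\sigma\Big(u_0-\Big(\theta+\frac{at}{R}\Big)\omega\Big)-10\delta^2\qquad\text{on }\R .
\end{equation}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Both sides are continuous in $\sigma$ for the uniform distance, so we may assume $\sigma>0$. Let $\phi=P_\sigma(u_0-\theta\omega)$ and $r=2\sqrt\sigma$. From \eqref{eq:shape} and $\theta\le\frac1{20}$,
\[
\phi''\ge\tfrac1{10}\ \text{ on }[-r,r],\qquad \operatorname{sgn}(x)\,\phi'(x)\ge\tfrac7{10}\ \text{ for }r\le|x|\le2R .
\]

\noindent\textit{Step 1. A polygon below $\phi$.}
Let $J=1/(2\delta)\in\N$. For each integer $l$ with $|l|\le J$, there is a unique $x_l\in(-r,r)$ with $\phi'(x_l)=l\delta$. Moreover $x_{l+1}-x_l\le10\delta$. On $I=[x_{-J},x_J]$, let $\widetilde\phi$ be the maximum of the tangent lines to $\phi$ at the points $x_l$. Outside $I$, let $\widetilde\phi=\phi$. On $[x_l,x_{l+1}]$ the function $\phi$ exceeds its tangent at $x_l$ by at most $\delta(x_{l+1}-x_l)$. Hence
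\[
\phi-10\delta^2\le\widetilde\phi\le\phi .
\]
The function $\widetilde\phi$ is $C^1$, including at the endpoints of $I$, except at finitely many convex corners inside $I$.

\smallskip
\noindent\textit{Step 2. A subsolution.}
Choose $\chi\in C^1(\R;[0,1])$ with $\chi=0$ for $|x|\le R$, $\chi=1$ for $|x|\ge2R$, and $|\chi'|\le2/R$. We claim that
\[
\psi(x,t)=\widetilde\phi(x)-at\chi(x)
\]
is a viscosity subsolution of $\psi_t+H(\psi_x)=0$ for $0<t<1$. No smooth function touches $\psi$ from above at a convex corner, so it suffices to check the remaining points.

On $I$ we have $\psi_x\in\delta\Z$. On $[-r,r]\setminus I$ we have $|\psi_x|=|\phi'|\ge\frac12$. For $r\le|x|\le2R$ we have $|\psi_x|\ge\frac7{10}-\frac2R>\frac12$. In these three regions $H(\psi_x)=0$ and $\psi_t\le0$. For $|x|\ge2R$ we have $\psi_t=-a\le-H(\psi_x)$. This proves the claim.

By comparison, $\SHJ_t\phi\ge\phi-10\delta^2-at\chi$. Since $\chi\le\omega/R\le P_\sigma\omega/R$, we obtain \eqref{eq:step}.
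\end{proof}

\begin{cor}\label{cor:product}
Assume \eqref{eq:corner}. Every $n$-stage product $\mathcal{T}$ satisfies
\[
0\le P_1u_0(x)-\mathcal{T}u_0(x)\le\frac{2a}R+10n\delta^2\qquad\text{for }|x|\le1 .
\]
\end{cor}

\begin{proof}[Proof of Corollary \ref{cor:product}]
Since $H\ge0$, we have $\SHJ_tf\le f$, which gives the first inequality. For the second, apply Lemma \ref{lem:step} at the $i$-th first-order step with
\[
t=\alpha_i,\qquad \sigma=\beta_0+\dots+\beta_{i-1},\qquad \theta=\frac aR(\alpha_1+\dots+\alpha_{i-1}).
\]
By monotonicity and induction, $\mathcal{T}u_0\ge P_1(u_0-\frac aR\omega)-10n\delta^2$. Finally, $P_1\omega\le2$ on $[-1,1]$.
\end{proof}

\subsection{Estimates for the viscous solution}

\begin{lem}\label{lem:true}
There is an absolute constant $c_0>0$ such that, under \eqref{eq:corner},
\[
P_1u_0(x)-u(x,1)\ge2c_0\,a\qquad\text{for }|x|\le1 .
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:true}]
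The solution is smooth for $t>0$, and Duhamel's formula gives
\begin{equation}\label{eq:duhamel}
z(\cdot,t):=P_tu_0-u(\cdot,t)=\int_0^tP_{t-\sigma}\big[H(u_x(\cdot,\sigma))\big]\,d\sigma .
\end{equation}
For $t\le\frac12$ it follows that $|z_x|\le2a\sqrt{t/\pi}\le\frac15$. By \eqref{eq:shape}, we then have $u_x(-2,t)<-\frac12$ and $u_x(2,t)>\frac12$. Thus, by \eqref{eq:Gprop},
\begin{equation}\label{eq:sweep}
\int_{-2}^2\sqrt{H(u_x)}\,u_{xx}\,dx=\int_\R\sqrt{H(p)}\,dp\ge\frac{\sqrt a}{\pi},\qquad 0<t\le\tfrac12 .
\end{equation}
Let $U'=(-2,2)\times(\frac14,\frac12)$. On $(-3,3)\times(0,\frac12)$, both $u$ and $u_t-u_{xx}$ are bounded by an absolute constant. Lemma \ref{lem:interior} gives $\|u_{xx}\|_{L^2(U')}\le C$, with $C$ independent of $a$, $\delta$ and $R$. Integrating \eqref{eq:sweep} over $t\in(\frac14,\frac12)$ and using the Cauchy--Schwarz inequality, we find
\[
\iint_{U'}H(u_x)\,dx\,dt\ge ca .
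\]
The kernel $\Phi(x-y,1-t)$ has a positive lower bound for $|x|\le1$ and $(y,t)\in U'$. As $H\ge0$, the lemma follows from \eqref{eq:duhamel} at $t=1$.
\end{proof}

\subsection{Splitting error for an oscillating Hamiltonian}
We now restore the viscosity.

\begin{prop}\label{prop:block}
For each $\Lambda\ge1$ there is $R_0$ with the following property. Let $d=1$, $\eps>0$, and $H=aG_\delta$ with $0<a\le\sqrt\eps/5$. Let $u_0$ be $1$-Lipschitz and equal to $|x|$ for $|x|\le R_0\sqrt\eps$. Then every $(n,\Lambda)$-approximation satisfies
\begin{equation}\label{eq:block}
v(x)-u(x,1)\ge c_0\,a-10\Lambda n\delta^2\sqrt\eps\qquad\text{for }|x|\le\sqrt\eps .
\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:block}]
The substitution $u\mapsto\eps^{-1/2}u(\sqrt\eps\,x,t)$ replaces $(\eps,a)$ by $(1,a/\sqrt\eps)$, both in \eqref{eq:main} and in each splitting step. So we may assume $\eps=1$. Take $R=\max\{20,2\Lambda/c_0\}$ and $R_0=R_0(R)$. By \eqref{eq:method} and Corollary \ref{cor:product},
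\[
|v-P_1u_0|\le\Lambda\Big(\frac{2a}{R}+10n\delta^2\Big)\le c_0a+10\Lambda n\delta^2\qquad\text{on }[-1,1].
\]
Combining this with Lemma \ref{lem:true} gives \eqref{eq:block}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Replacing $(H(p),u_0)$ by $(-H(-p),-u_0)$ changes the signs of $u$ and $v$. It therefore suffices to bound $\sup(v-u(\cdot,1))$ from below for a semiconvex datum.

Let $R_0$ be as in Proposition \ref{prop:block}. Fix an even $1$-Lipschitz function $f$ that equals $|x|$ on $[-R_0,R_0]$, is smooth away from $0$, and is constant outside a compact set. It is bounded and semiconvex. Put $\delta_j=2^{-j}$ and $a_j=\kappa\delta_j^s$, where $\kappa\in(0,\frac15]$ is small and depends only on $s$ and $d$. By \eqref{eq:Gprop} and interpolation, $\|a_jG_{\delta_j}\|_s\le C\kappa\le1$ for all $j\ge1$.

\smallskip
\noindent\textit{Step 1. Choice of the frequency, and the case $d=1$.}
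Let $c_1=c_0\kappa/(20\Lambda)$, and suppose that $j\ge1$ satisfies
\begin{equation}\label{eq:choice}
\delta_j^s\le\sqrt\eps,\qquad n\sqrt\eps\,\delta_j^{2-s}\le c_1 .
\end{equation}
Then Proposition \ref{prop:block}, with $H=a_jG_{\delta_j}$ and $u_0=f$, gives
\begin{equation}\label{eq:oneD}
v(0)-u(0,1)\ge\tfrac12c_0a_j .
\end{equation}

If $s<2$, choose $j\ge1$ with $\delta_*/2\le\delta_j\le\delta_*$, where
\[
\delta_*=\min\big\{\eps^{1/(2s)},\,(c_1h/\sqrt\eps)^{1/(2-s)}\big\}\le1 .
\]
Then \eqref{eq:choice} holds and $a_j\ge c\,\mathcal{R}_s(\eps,h)$. If $s\ge2$, do the same with $\delta_*=\eps^{1/(2s)}$. In this case $a_j\ge\kappa2^{-s}\sqrt\eps$ and $n\sqrt\eps\,\delta_j^{2-s}\le2^sn\eps^{1/s}$. So \eqref{eq:choice} holds when $\eps\le ch^s$ with $c$ small. This proves (ii).

\smallskip
\noindent\textit{Step 2. One Hamiltonian and one datum for $d\ge2$.}
We let the second component of the gradient select the frequency. Define
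\[
H=\sum_{j\ge1}H_j,\qquad H_j(p)=a_j\,G_{\delta_j}(p_1)\,\zeta\Big(\frac{2(p_2-\delta_j)}{\delta_j}\Big).
\]
The $H_j$ have disjoint supports and satisfy $\|H_j\|_s\le C\kappa$. The series converges uniformly together with its derivatives of order less than $s$. In a difference of values at two points, at most two of its terms contribute. Hence $(\mathbf{C}_s)$ holds for small $\kappa$.

Let $K\ge1$, to be chosen later. Take a bounded $g\in C^2(\R)$, with $|g'|\le1$ and $g''$ bounded, such that for each $j\ge1$ we have $g'=\delta_j$ on some interval $[y_j-K2^j,y_j+K2^j]$. Such a $g$ exists, because it rises by exactly $2K$ on each of these intervals and may descend between them. Set
\[
u_0(x)=f(x_1)+g(x_2),\qquad u_0^j(x)=f(x_1)+g(y_j)+\delta_j(x_2-y_j).
\]
The datum $u_0$ is semiconvex and satisfies $(\mathbf{D})$. On $\{p_2=\delta_j\}$ we have $H(p)=a_jG_{\delta_j}(p_1)$. So for the datum $u_0^j$, the exact solution and all products are those of Step 1, plus the affine function $g(y_j)+\delta_j(x_2-y_j)$.

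\smallskip
\noindent\textit{Step 3. Localization.}
Let $\mathcal{T}$ be either a product \eqref{eq:product} or $\mathcal{S}_1$. We claim that, for a suitable $K=K(d,s,\Lambda)$,
\begin{equation}\label{eq:local}
|\mathcal{T}u_0-\mathcal{T}u_0^j|\le\frac{c_0a_j}{4(\Lambda+1)}\qquad\text{on }\{x_2=y_j\},\quad j\ge1 .
\end{equation}
For $l\in\N$, replace $H$ by $\sum_{i\le j+l}H_i$. By Proposition \ref{prop:basic}(ii), this changes each of $\mathcal{T}u_0$ and $\mathcal{T}u_0^j$ by at most $2^{-ls}a_j$. The new Hamiltonian has Lipschitz constant $M\le C2^{j+l}$. Initially,
\[
|u_0-u_0^j|\le2\big(|x_2-y_j|-K2^j\big)^+\le4e^{-K2^j}\cosh(x_2-y_j).
\]
A bound of the form $A\cosh(x_2-y_j)$ on a difference is multiplied by at most $e^{\eps t}$ in a heat step of length $t$. By Proposition \ref{prop:basic}(iii), it is multiplied by at most $e^{Mt}$ in a first-order step. A full product thus multiplies it by at most $e^{1+M}$, and by Proposition \ref{prop:basic}(iv) so does $\mathcal{S}_1$. The left side of \eqref{eq:local} is therefore at most
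\[
2^{1-ls}a_j+4\exp\big(1-(K-C2^l)2^j\big).
\]
Choosing first $l$ and then $K$ large gives \eqref{eq:local} for all $j\ge1$.

Given $\eps$ and $n$, choose $j$ as in Step 1. By \eqref{eq:oneD} and \eqref{eq:local}, we have $v-u(\cdot,1)\ge\frac14c_0a_j$ at every point with $x_1=0$ and $x_2=y_j$. This proves (i).
\end{proof}

\begin{rmk}
The loss of accuracy also occurs in $L^1$. Suppose that $k=\lfloor(2R_0\sqrt\eps)^{-1}\rfloor\ge1$, and take the periodic Lipschitz datum $u_0(x)=\operatorname{dist}(x,k^{-1}\Z)$. Then \eqref{eq:block} holds near each minimum of $u_0$, hence on a subset of $\R/\Z$ of measure at least $1/(2R_0)$. So the lower bounds in \eqref{eq:lower} also hold for $\|u(\cdot,1)-v\|_{L^1(\R/\Z)}$, with data that depend on $\eps$ and are not semiconcave.

Likewise, in Theorem \ref{thm:lower}(ii) the difference $u(\cdot,1)-v$ vanishes at infinity, so $\|u_x(\cdot,1)-v_x\|_{L^1(\R)}$ obeys the same lower bounds. This quantity is the error of viscous splitting for $w_t+H(w)_x=\eps w_{xx}$ with a fixed, compactly supported datum of bounded variation.
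\end{rmk}

\section{Error Analysis of the Lie Scheme}\label{sec:upper}

In this section $u_0\in W^{1,\infty}(\R^d)$ and $\Lip(u_0)\le L$. Until the proof of Theorem \ref{thm:upper}, constants $C$ and $c$ depend only on $d$.

\subsection{Comparison with the first-order solution}
The next lemma is the classical vanishing viscosity estimate \cite{CL}, carried out one step at a time.

\begin{lem}\label{lem:vv}
Let $H$ be bounded and uniformly continuous. If $\mathcal{T}$ is a product \eqref{eq:product} or $\mathcal{S}_1$, then
\[
\|\mathcal{T}u_0-\SHJ_1u_0\|_\infty\le L\sqrt{2d\eps}.
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:vv}]
For $\lambda>0$, consider the relation
\[
|f(x+z)-g(x)|\le A+\frac{|z|^2}{2\lambda}\qquad\text{for all }x,z\in\R^d .
\]
It holds for $f=g=u_0$ with $A=\lambda L^2/2$. By Proposition \ref{prop:basic}(i), it is preserved when $\SHJ_t$ is applied to both $f$ and $g$. When $\SH_t$ is applied to $f$ alone, it is preserved with $A+d\eps t/\lambda$ in place of $A$. Thus $|\mathcal{T}u_0-\SHJ_1u_0|\le\lambda L^2/2+d\eps/\lambda$ for every product, and we optimize in $\lambda$. The case of $\mathcal{S}_1$ follows from Proposition \ref{prop:basic}(iv).
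\end{proof}

\subsection{Reduction to a martingale estimate}
Let $\rho,b>0$. A \emph{$(\rho,b)$-chain} is a Markov chain $X_0,\dots,X_N$ in $\R^d$, with $X_0$ deterministic, that moves as follows. First $Z_i=X_{i-1}+\xi_i$, where $\xi_i$ is a centered Gaussian vector with covariance $2\rho\,\mathbb{I}_d$, independent of the past. Then $X_i$ is drawn from a kernel $\Pi_i(Z_i,\cdot)$, where
\[
\Pi_i(z,\cdot)\ \text{ is supported in }\ \{y:|y-z|\le b\sqrt\rho\}.
\]
Given a continuous $q_N:\R^d\to\R^d$ with $|q_N|\le L$, we set
\[
q_{i-1}=P_\rho\Pi_iq_i,\qquad Y_i=q_i(X_i).
\]
Then $(Y_i)$ is a martingale bounded by $L$, so
\begin{equation}\label{eq:energy}
\sum_{i=1}^N\E|Y_i-Y_{i-1}|^2\le L^2 .
\end{equation}
For $F:\R^d\to\R$, define the variation
\[
V_F(k,l)=\sum_{k<i\le l}\big|\E F(Y_i)-\E F(Y_{i-1})\big| .
\]
A dilation of the state space changes $\rho$ to any desired value, and leaves $b$, $L$ and $V_F$ unchanged.

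\begin{prop}\label{prop:reduction}
Let $H,u_0\in C_b^\infty$, and let $M>0$ satisfy $\Lip(H)\le M$. With $N=2n$,
\[
\|v_n-v_{2n}\|_\infty\le\frac1N\sup V_H(0,N),
\]
where $q_N=Du_0$ and the supremum is over all $\big(\eps/N,\,3M/\sqrt{\eps N}\big)$-chains.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:reduction}]
Let $\tau=1/N$ and $\alpha_i=(1+(-1)^i\theta)\tau$ for $\theta\in[0,1]$. For $\nu>0$, let $\mathcal{S}^\nu_t$ be the solution operator of $w_t+H(Dw)=\nu\Delta w$. Define, backwards in $i$,
\[
f_N=u_0,\qquad f_{i-1}=P_{\eps\tau}\,\mathcal{S}^\nu_{\alpha_i}f_i .
\]
These functions are $L$-Lipschitz, belong to $C_b^\infty$, and depend smoothly on $\theta$. As $\nu\to0$, the function $f_0$ tends to $v_{2n}$ if $\theta=0$, and to $v_n$ if $\theta=1$.

\smallskip
\noindent\textit{Step 1. The derivative in $\theta$.}
Let $w(\cdot,t)=\mathcal{S}^\nu_tf_i$, and let $\Pi_i$ be the solution operator from time $0$ to time $\alpha_i$ of
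\[
z_t+DH(Dw)\cdot Dz=\nu\Delta z .
\]
By the Feynman--Kac formula, $\Pi_i(z,\cdot)$ is the law at time $\alpha_i$ of a diffusion that starts at $z$, has drift bounded by $M$, and has noise $\sqrt{2\nu}\,dW$. The functions $Dw$, $w_t$ and $\partial_\theta w$ all solve this linear equation. Hence
\[
Df_{i-1}=P_{\eps\tau}\Pi_iDf_i,\qquad
\partial_\theta f_{i-1}=P_{\eps\tau}\Pi_i\Big(\partial_\theta f_i+(-1)^i\tau\big(\nu\Delta f_i-H(Df_i)\big)\Big).
\]
Let $(X_i)$ be the chain with kernels $P_{\eps\tau}\Pi_i$ that starts at $x$. Then $q_i=Df_i$, and since $\partial_\theta f_N=0$,
\[
\partial_\theta f_0(x)=\tau\sum_{i=1}^N(-1)^i\,\E\big[\nu\Delta f_i(X_i)-H(Y_i)\big].
\]
For $i<N$ we have $\|\Delta f_i\|_\infty\le CL(\eps\tau)^{-1/2}$, and $f_N=u_0$ does not depend on $\nu$. Grouping consecutive terms in pairs, we obtain
\begin{equation}\label{eq:dtheta}
|\partial_\theta f_0(x)|\le\tau V_H(0,N)+\mathcal{O}(\nu),
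\end{equation}
uniformly in $x$ and $\theta$, for fixed $n$, $\eps$, $H$ and $u_0$.

\smallskip
\noindent\textit{Step 2. Truncation of the kernels.}
Since $\alpha_i\le2\tau$, Chebyshev's inequality shows that $\Pi_i(z,\cdot)$ gives mass at most $4d\nu/(M^2\tau)$ to $\{|y-z|>3M\tau\}$. Move this mass to the point $z$. The result is an $(\eps\tau,b)$-chain with $b=3M\sqrt{\tau/\eps}$. This modification changes the functions $q_i$ by $\mathcal{O}(\nu)$ uniformly, and the laws of the $X_i$ by $\mathcal{O}(\nu)$ in total variation. So \eqref{eq:dtheta} also holds with $V_H$ computed for the modified chain. We integrate over $\theta\in[0,1]$ and let $\nu\to0$.
\end{proof}

\subsection{Variation estimates for Lipschitz functions}
The following estimate is the key to parts (ii) and (iii) of Theorem \ref{thm:upper}.

\begin{prop}\label{prop:variation}
For every $(\rho,b)$-chain and every $1$-Lipschitz $F$,
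\[
V_F(0,N)\le CL\big(\log(2N)+b\sqrt N\big).
\]
\end{prop}

We first prove two lemmas. Given $m\in\N$, we call a chain \emph{$m$-normalized} if $\rho=1/m$ and $mb^2\le1$. In that case $|X_i-Z_i|\le\rho$. Over at most $3m$ steps, the displacement is then a centered Gaussian vector of bounded covariance plus a vector of length at most $3$. Consequently
\begin{equation}\label{eq:moment}
\E\big[e^{6|X_l-X_k|}\,\big|\,X_k\big]\le C\qquad\text{for }0\le l-k\le3m .
\end{equation}

\begin{lem}[Estimate on one block]\label{lem:oneblock}
Consider an $m$-normalized chain with $N\ge3m$. Suppose that, for some $p_0\in\R^d$ and $A\ge0$,
\[
|q_{3m}(y)-p_0|\le Ae^{3|y-X_0|}\qquad\text{for all }y\in\R^d .
\]
Then $V_F(m,2m)\le CA$ for every $1$-Lipschitz $F$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:oneblock}]
The case $A=0$ is trivial. Otherwise, replace $q_i$ by $(q_i-p_0)/A$ and $F$ by $F(p_0+A\,\cdot)/A$, and translate. We may then assume that $p_0=0$, $A=1$ and $X_0=0$.

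Write $\|f\|_*=\sup_ye^{-3|y|}|f(y)|$. By \eqref{eq:moment}, we have $\|q_i\|_*\le C$ and $\E|Y_i|\le C$ for $i\le3m$. This settles the case $m\le3$, so let $m\ge4$.

\smallskip
\noindent\textit{Step 1. A gradient bound.}
For $0<t\le3$ we have $\|P_tf\|_*\le C\|f\|_*$ and $\|DP_tf\|_*\le Ct^{-1/2}\|f\|_*$. For $1\le i<3m$, put $r_i=\Pi_iq_i-q_i$. Then $\|r_i\|_*\le C\rho\|Dq_i\|_*$ and $q_{i-1}=P_\rho(q_i+r_i)$. Iterating,
\[
q_{3m-k}=P_{k\rho}\Pi_{3m}q_{3m}+\sum_{l=1}^{k-1}P_{(k-l)\rho}\,r_{3m-l},\qquad 1\le k\le3m .
\]
The numbers $A_k=\|Dq_{3m-k}\|_*$ therefore satisfy
\[
A_k\le C(k\rho)^{-1/2}+C\rho^{1/2}\sum_{l=1}^{k-1}(k-l)^{-1/2}A_l .
\]
Insert this inequality into itself, and use $\sum_{0<l<k}(l(k-l))^{-1/2}\le\pi$ and $k\rho\le3$. This gives $A_k\le C(k\rho)^{-1/2}+C\rho\sum_{0<l<k}A_l$. By the discrete Gr\"onwall inequality, $A_k\le C(k\rho)^{-1/2}$. In particular,
\begin{equation}\label{eq:grad}
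\|Dq_i\|_*+\rho^{-1}\|r_i\|_*\le C\qquad\text{for }0<i\rho\le\tfrac{11}4 .
\end{equation}

\smallskip
\noindent\textit{Step 2. Interpolation of the functions.}
For $1\le i<3m$ and $\lambda\in[0,\rho]$, define
\[
Q(\cdot,i\rho-\lambda)=P_\lambda q_i+\frac\lambda\rho P_\lambda r_i .
\]
Then $Q(\cdot,i\rho)=q_i$, the function $Q$ is bounded and Lipschitz, and $Q_t+\Delta Q=-\rho^{-1}P_\lambda r_i$ on the $i$-th interval. By \eqref{eq:grad},
\[
\|Q\|_*+\|DQ\|_*+\|Q_t+\Delta Q\|_*\le C\qquad\text{for a.e. }t\in(0,\tfrac52).
\]
Let $U_z=B_1(z)\times(1,2)$. Lemma \ref{lem:interior}, with time reversed, gives
\begin{equation}\label{eq:Q}
\|Q_t\|_{L^2(U_z)}+\|DQ\|_{L^2(U_z)}\le Ce^{3|z|}.
\end{equation}

\smallskip
\noindent\textit{Step 3. Interpolation of the laws.}
Realize the Gaussian steps as $\xi_i=\sqrt2\,(W_{i\rho}-W_{(i-1)\rho})$ for a Brownian motion $W$, with $X_i$ revealed at time $i\rho$. Let $\eta_t=0$ on $[0,\rho)$, and $\eta_t=(X_i-Z_i)/\rho$ on $[i\rho,(i+1)\rho)$ for $i\ge1$. The process $\eta$ is adapted, and $|\eta|\le1$. Moreover,
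\[
Z(t)=\int_0^t\eta_\sigma\,d\sigma+\sqrt2\,W_t
\]
satisfies $Z(i\rho)=Z_i$.

By Girsanov's theorem, the law of $Z$ on $[0,t]$ has a density with respect to the law of $\sqrt2\,W$, with second moment at most $e^{t/2}$. Hence $Z(t)$ has a density $\Sigma(\cdot,t)$, and
\[
\int_{\R^d}\frac{\Sigma(y,t)^2}{\Phi(y,t)}\,dy\le e^{t/2}.
\]
Thus the $L^2$ norm of $\Sigma$ on $B_2(z)\times(\frac12,2)$ is at most $Ce^{-c|z|^2}$. By It\^o's formula, $\Sigma_t-\Delta\Sigma=-\operatorname{div}(\bar\eta\Sigma)$ in distributions, where $\bar\eta(y,t)=\E[\eta_t\,|\,Z(t)=y]$ and $|\bar\eta|\le1$. Lemma \ref{lem:interior} now gives
\begin{equation}\label{eq:Sigma}
\|\Sigma\|_{L^2(U_z)}+\|D\Sigma\|_{L^2(U_z)}\le Ce^{-c|z|^2}.
\end{equation}

\smallskip
\noindent\textit{Step 4. Combining the estimates.}
Let $\mu(t)=\int F(Q(y,t))\Sigma(y,t)\,dy$. The function $F(Q)$ is bounded and Lipschitz. On $\R^d\times(1,2)$, the weakly continuous family $\Sigma$ solves a continuity equation with the integrable flux $\bar\eta\Sigma-D\Sigma$. So $\mu$ is absolutely continuous on $[1,2]$, and
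\[
\mu'=\int_{\R^d}\Big(\partial_t[F(Q)]\,\Sigma+D[F(Q)]\cdot(\bar\eta\Sigma-D\Sigma)\Big)\,dy .
\]
We use \eqref{eq:Q} and \eqref{eq:Sigma}, and sum over $z\in d^{-1/2}\Z^d$, to get
\[
\int_1^2|\mu'|\,dt\le C\sum_ze^{3|z|-c|z|^2}\le C .
\]
Finally, for $m\le i\le2m$, the bounds \eqref{eq:grad} and \eqref{eq:moment} give
\[
|\E F(Y_i)-\mu(i\rho)|\le\E|q_i(X_i)-q_i(Z_i)|\le C\rho .
\]
Therefore $V_F(m,2m)\le\int_1^2|\mu'|\,dt+Cm\rho\le C$.
\end{proof}

To apply Lemma \ref{lem:oneblock} on many blocks, we need to control the weighted oscillations
\[
\osc_k(x)=\sup_{y\in\R^d}e^{-3|y-x|}\,|q_k(y)-q_k(x)| .
\]

\begin{lem}[Oscillation estimate]\label{lem:osc}
For an $m$-normalized chain,
\[
\sum_{k\in m\Z,\ 0\le k\le N}\E\big[\osc_k(X_k)^2\big]\le CL^2 .
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:osc}]
\textit{Step 1. A Harnack inequality.}
Let $j\in\N$ and $l=jm$, and suppose that $k+l\le N$ and $|y-x|\le j$. We claim that
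\begin{equation}\label{eq:harnack}
|q_k(y)-q_k(x)|^2\le e^{5j}\,\E\big[|Y_{k+l}-Y_k|^2\,\big|\,X_k=x\big].
\end{equation}
Let $Z^x_i$ and $Z^y_i$, for $k<i\le k+l$, denote the points $Z_i$ when $X_k=x$ and $X_k=y$, respectively. Put $Z_k^x=x$, $Z_k^y=y$, and
\[
\widetilde Z_i=Z_i^y-\Big(1-\frac{i-k}{l}\Big)(y-x).
\]
Both $Z^x$ and $\widetilde Z$ are Markov chains starting at $x$, and $\widetilde Z_{k+l}=Z^y_{k+l}$. From any point $z$, their transition densities $\varphi$ and $\widetilde\varphi$ are mixtures of Gaussians with covariance $2\rho\,\mathbb{I}_d$. Since $|y-x|/l\le\rho$, the means of these Gaussians lie within $\rho$ and $2\rho$ of $z$, respectively.

For two such Gaussians $\varphi_0,\varphi_1$ whose means differ by $\mathbf{e}$, we have $\int\varphi_1^2/\varphi_0=\exp(|\mathbf{e}|^2/(2\rho))$. Here $|\mathbf{e}|\le3\rho$, and the expression $\varphi_1^2/\varphi_0$ is jointly convex in $(\varphi_0,\varphi_1)$. So $\int\widetilde\varphi^2/\varphi\le e^{9\rho/2}$. Integrating one step at a time, the density of the law of $\widetilde Z$ with respect to that of $Z^x$ has second moment at most $e^{9l\rho/2}\le e^{5j}$.

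Let $\Psi=\Pi_{k+l}q_{k+l}-q_k(x)$. By the Cauchy--Schwarz inequality,
\[
|q_k(y)-q_k(x)|^2=\big|\E\Psi(\widetilde Z_{k+l})\big|^2\le e^{5j}\,\E|\Psi(Z^x_{k+l})|^2 .
\]
Jensen's inequality for $\Pi_{k+l}$ now gives \eqref{eq:harnack}.

\smallskip
\noindent\textit{Step 2. Summation.}
Given $y$, choose $j\in\N$ with $j-1\le|y-x|\le j$. We use \eqref{eq:harnack} if $k+jm\le N$, and the bound $|q_k|\le L$ otherwise. This yields
\[
\osc_k(x)^2\le e^6\sum_{j\ge1,\ k+jm\le N}e^{-j}\,\E\big[|Y_{k+jm}-Y_k|^2\,\big|\,X_k=x\big]+4e^6L^2e^{-6(N-k)/m}.
\]
For fixed $j$, each martingale increment occurs in at most $j$ of the differences $Y_{k+jm}-Y_k$ with $k\in m\Z$. By orthogonality and \eqref{eq:energy}, $\sum_k\E|Y_{k+jm}-Y_k|^2\le jL^2$. Since $\sum_jje^{-j}<\infty$ and the last terms form a geometric series, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:variation}]
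By \eqref{eq:energy}, $V_F(0,N)\le L\sqrt N$. This suffices if $b\ge1$ or $N<4$. Otherwise, let
\[
m=\min\{\lfloor b^{-2}\rfloor,\lfloor N/4\rfloor\},\qquad l=\lfloor N/m\rfloor,
\]
so that $4\le l\le C(1+b^2N)$. Dilate the chain so that it is $m$-normalized.

\smallskip
\noindent\textit{Step 1. The middle blocks.}
Let $k\in\{3m,4m,\dots,lm\}$. Condition on $X_{k-3m}=x$, and apply Lemma \ref{lem:oneblock} with $p_0=q_k(x)$ and $A=\osc_k(x)$. Averaging over $x$, we get
\[
V_F(k-2m,k-m)\le C\,\E\,\osc_k(X_{k-3m}).
\]
The triangle inequality gives $\osc_k(x')\le2e^{3|x-x'|}\osc_k(x)$. By \eqref{eq:moment}, the right side above is therefore at most $C(\E[\osc_k(X_k)^2])^{1/2}$. Summing over $k$, and using the Cauchy--Schwarz inequality and Lemma \ref{lem:osc},
\[
V_F(m,(l-1)m)\le CL\sqrt l\le CL(1+b\sqrt N).
\]

\smallskip
\noindent\textit{Step 2. The two ends.}
For $1\le m'\le m$, dilate the chain so that it is $m'$-normalized. Apply Lemma \ref{lem:oneblock} with $p_0=0$ and $A=L$, once from time $0$ and once conditionally on $X_{N-3m'}$. This gives
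\[
V_F(m',2m')+V_F(N-2m',N-m')\le CL .
\]
We sum over $m'=m$ and over the powers of two not exceeding $m$. The first and last increments contribute at most $2L$ each. Hence $V_F(0,m)+V_F(N-2m,N)\le CL\log(2m)$. Since $(l-1)m\ge N-2m$, the two steps cover all indices.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor:sharp}}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Mollification does not increase $\|H\|_s$, $\Lip(H)$ or $\Lip(u_0)$. By Proposition \ref{prop:basic}(i)--(ii), we may therefore assume that $H,u_0\in C_b^\infty$. By Proposition \ref{prop:basic}(iv),
\begin{equation}\label{eq:dyadic}
\|u(\cdot,1)-v_n\|_\infty\le\sum_{j\ge0}\|v_{2^jn}-v_{2^{j+1}n}\|_\infty .
\end{equation}

For (i), we have $|\E H(Y_i)-\E H(Y_{i-1})|\le\E|Y_i-Y_{i-1}|^s$. This is immediate for $s\le1$. For $1<s\le2$ it follows from Taylor's formula, because $\E[DH(Y_{i-1})\cdot(Y_i-Y_{i-1})]=0$. By H\"older's inequality and \eqref{eq:energy}, $V_H(0,N)\le L^sN^{1-s/2}$. Proposition \ref{prop:reduction} and \eqref{eq:dyadic} give
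\[
\|u(\cdot,1)-v_n\|_\infty\le\frac{L^s}{2^{s/2}-1}\,h^{s/2}.
\]
The bound $C\sqrt\eps$ follows from Lemma \ref{lem:vv}.

For (ii), let $H$ be any bounded Hamiltonian with $\Lip(H)\le M$. The chains in Proposition \ref{prop:reduction} have $b\sqrt N=3M/\sqrt\eps$. Proposition \ref{prop:variation} with $F=H/M$, together with \eqref{eq:dyadic}, gives
\begin{equation}\label{eq:lip}
\|u(\cdot,1)-v_n\|_\infty\le C(d)\,LM\,h\Big(\log\frac2h+\frac{M}{\sqrt\eps}\Big).
\end{equation}
We take $M=1$.

For (iii), suppose first that $\eps\le h^s$. Then $\mathcal{R}_s(\eps,h)=\sqrt\eps$, and (i) applies. Otherwise, put $\delta=(h/\sqrt\eps)^{1/(2-s)}$, so that $\delta\le h^{1/2}$ and $\mathcal{R}_s(\eps,h)=\delta^s$. Mollifying $H$ at scale $\delta$ changes it by at most $\delta^s$, and makes it Lipschitz with constant $M=C\delta^{s-1}$. Since $s<1$ and $\eps\le1$,
\[
\log(2/h)\le C(s)\,h^{(s-1)/2}\le C(s)\,\delta^{s-1}/\sqrt\eps .
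\]
By Proposition \ref{prop:basic}(ii) and \eqref{eq:lip}, the error is at most $2\delta^s+Ch\delta^{2s-2}/\sqrt\eps=(2+C)\delta^s$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
The Lie scheme is an $(n,1)$-approximation. So the upper bounds in (i) and (ii) follow from Theorem \ref{thm:upper}; for $s=1$, note that $\log(2/h)\le\eps^{-1/2}$ in the stated range. The lower bounds follow from Theorem \ref{thm:lower}, where for (i) we take $\eps=h^s$ if $s<2$, and $\eps=ch^2$ if $s=2$.

For (iii), we have
\[
\min\{\eps^{1/2},h^{s/2}\}\le(\eps^{1/2})^{\frac s{s+1}}(h^{s/2})^{\frac1{s+1}}=(\eps h)^{\frac s{2s+2}},
\]
which proves sufficiency. For $\eps\asymp h^s$ chosen as above, the worst-case error is at least $ch^{s/2}$, while $(\eps h)^\vartheta\asymp h^{(s+1)\vartheta}$. Letting $h\to0$ proves necessity.
\end{proof}

\begin{rmk}\label{rmk:convex}
If $H=H(p)$ is convex on a neighbourhood of $\{|p|\le L\}$, then $\E H(Y_i)$ is nondecreasing and the sum $V_H(0,N)$ telescopes. Proposition \ref{prop:reduction} and \eqref{eq:dyadic} then give an error $\mathcal{O}(h)$. So among $x$-independent Hamiltonians, nonconvexity is necessary for the uniform order to fall below one.
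\end{rmk}

\section{Conclusion}\label{sec:conclusion}

For possibly nonconvex Hamiltonians $H(p)$ of regularity $s\le2$ and Lipschitz data, the best viscosity-uniform order among the approximations \eqref{eq:method} is $s/2$, and the Lie scheme attains it. For $s<1$ the Lie scheme is optimal in this class at every viscosity in $(0,1]$, with order $s/(2-s)$ when $\eps$ is fixed. For $s=1$ it is optimal up to the additive term $h\log(2/h)$.

We do not know whether this logarithmic term is needed, what the exact dependence on $\eps$ is for $1<s<2$, or whether the barrier $s/2$ is attained for $s>2$. Our upper bounds do not treat $x$-dependent Hamiltonians. Our lower bounds do not cover negative step lengths, extrapolation after every step, or methods that move part of the Hamiltonian into the diffusion step, such as the corrected splitting of \cite{KR}.

\end{document}
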